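# ADAPTIVE DENSITY ESTIMATION FOR RANDOM EFFECTS ENTERING THE DRIFT OF A DIFFUSION NONLINEARLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ independent diffusion paths continuously on $[0,T]$. Their drift is a known, possibly nonlinear, function of a random effect in $\mathbb R^d$ with unknown density $f$. We assume that the drift is twice differentiable in the effect, that it satisfies an excitation condition, and that $T$ exceeds a constant. We construct an estimator of $f$ which satisfies an $L^2$ oracle inequality with leading constant $1+\delta$, with no relation imposed between $N$ and $T$. On Sobolev balls of unknown order $a$, it attains the rate
$$N^{-2a/(2a+d)}+\big[T\log\big(e+\min(T,NT^{-a-d/2})\big)\big]^{-a}.$$
In every such model, as $T\to\infty$, the rate of direct observation is attainable if and only if $T\gtrsim N^{2/(2a+d)}$. The displayed rate is minimax when $N$ is at most a power of $T$ determined by the smoothness of the drift. For each large $T$, we also give a time-inhomogeneous model in which $f$ is not identifiable and the rate is minimax for all $N$.

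**Keywords and phrases:** Adaptive estimation, deconvolution, diffusion process, minimax rate, nonlinear mixed models.

**AMS Classification.** 62G07, 62M05, 62C20.

## 1. Introduction

When one dynamical phenomenon is recorded on many subjects, it is natural to use a single equation for all of them and to let its parameters vary at random between subjects. The law of these parameters then describes the population. Many parameters of interest, such as saturation levels or set points, act nonlinearly. We therefore consider the model
$$dX_j(t)=b(t,X_j(t),\phi_j)\,dt+\sigma(t,X_j(t))\,dW_j(t),\qquad X_j(0)=x_0,\quad j=1,\dots,N. \tag{1}$$
The $W_j$ are independent Brownian motions. The $\phi_j$ are i.i.d., independent of the $W_j$, and have a density $f\in L^2(\mathbb R^d)$ vanishing outside a known set $\Theta$. The coefficients are known and the paths are observed on $[0,T]$. With $f^*(u)=\int e^{iu\cdot x}f(x)dx$, rates are computed over
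$$\mathcal C(a,L)=\Big\{f\text{ density on }\Theta:\ \|f\|_{(a)}^2:=\int(1+|u|^2)^a|f^*(u)|^2du\le L\Big\},\qquad a,L>0. \tag{2}$$

Nonparametric estimation of $f$ was introduced by Comte, Genon-Catalot and Samson (2013), cited below as CGS. They treat scalar effects and drifts $\phi\,b(x)$ or $\phi+b(x)$. Their Theorem 1 is an oracle inequality with leading constant 7, for the drift $\phi\,\sigma(x)$ and $T=N^2$. Their Theorem 2 covers the additive drift, again for $T=N^2$, with a logarithmic loss. They note that the horizon in Theorem 1 can be shortened when $f$ is known to be smooth. For a general multiplicative drift, their kernel estimator reaches the rate $N^{-2a/(2a+1)}$ if $T\ge N^{(2a+3)/(2a+1)}$. They give no lower bound and leave more general drifts for future work.

Later contributions concern the Ornstein–Uhlenbeck model (Dion, 2016), two linear effects (Dion and Genon-Catalot, 2016) and fractional noise (Chebli *et al.*, 2024); see the survey by Delattre (2020). In all of them the drift is affine in the effect. The joint influence of the number of subjects and of the information per subject has been studied from the minimax viewpoint for binomial mixtures (Lee and Kennedy, 2026), Poisson mixtures (Fathallah, 2026) and Wasserstein deconvolution with small noise (Durot and Mukherjee, 2024). These works deal with explicit mixing kernels. For nonlinear panel models, Dhaene and Weidner (2023) and Beyhum *et al.* (2026) remove bias to high order by approximately inverting the mixing operator. Their targets are common parameters and average effects. We know of no earlier oracle inequality or minimax rate, jointly in $N$ and $T$, for the density in (1) with a nonlinear drift.

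Section 2 treats an abstract problem, in which each subject provides a statistic equal to $\phi_j$ plus a Gaussian error plus a small, otherwise arbitrary, remainder. We correct the deconvolution estimator by solving a linear equation on a space of band-limited functions. The remainder then multiplies the risk by a factor close to one and adds no separate bias term. Theorem 1 is an oracle inequality with constant $1+\delta$. It sharpens Theorem 1 of CGS and removes the logarithm from their Theorem 2.

In Section 3 we build such a statistic for model (1), under a regularity assumption (H1) and an excitation assumption (H2). For $T$ larger than a constant and all $N$, this gives the adaptive rate (Theorem 2)
$$\Psi_{N,T}=N^{-2a/(2a+d)}+(T\lambda)^{-a},\qquad \lambda=\log(e+Q\wedge T),\quad Q=NT^{-a-d/2}. \tag{3}$$
Two derivatives of the drift suffice, however large $a$ is.

Section 4 contains the lower bounds. As $T\to\infty$, the condition $T\gtrsim N^{2/(2a+d)}$ is necessary for the direct rate in every model satisfying (H1)–(H2). If the drift has $r$ derivatives in the effect and $L$ is not too small, (3) is minimax for $Q\le T^{(r-1)/3}$ (Theorem 3). The truncation at $T$ inside the logarithm cannot be removed under our assumptions (Theorem 4). In Section 5 the assumptions are checked on ergodic and non-ergodic models. Section 6 gives concluding remarks, and Section 7 the proofs.

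## 2. Estimation from approximately Gaussian statistics

In this section the data are random vectors $Z_1,\dots,Z_N$ satisfying the following assumption.

**(A)** The pairs $(\phi_j,Z_j)$ are i.i.d., and the conditional law of $Z_j$ given $\phi_j=\theta$ is known. There are known $s\in[0,1]$ and $\rho\ge0$ such that, for every $\theta\in\Theta$, this is the law of
$$Z=\theta+s\xi+R,\qquad \xi\sim\mathcal N(0,I_d),\qquad \mathbb E_\theta|R|^{d+1}\le\rho^{d+1}.$$

The remainder $R$ need not be centred or independent of $\xi$. Its law may depend on $\theta$ in an irregular way.

### 2.1. A corrected deconvolution estimator

Write $\|\cdot\|$ for the $L^2$ norm and for operator norms. Let $S_m$ be the space of real $L^2$ functions whose Fourier transform vanishes outside $\{|u|\le m\}$. Let $f_m$ be the orthogonal projection of $f$ on $S_m$. The usual deconvolution estimator and its variance bound are
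$$\tilde f_m(x)=\frac1{(2\pi)^d}\int_{|u|\le m}e^{-iu\cdot x+s^2|u|^2/2}\,\frac1N\sum_{j=1}^Ne^{iu\cdot Z_j}\,du,\qquad V_m=\frac1{(2\pi)^dN}\int_{|u|\le m}e^{s^2|u|^2}du. \tag{4}$$
For $\psi\in S_m$, define $D\psi\in S_m$ by $(D\psi)^*(u)=e^{s^2|u|^2/2}\psi^*(u)$. Then
$$\langle\tilde f_m,\psi\rangle=\frac1N\sum_jD\psi(Z_j),\qquad \mathbb E\,D\psi(\theta+s\xi)=\psi(\theta).$$
The effect of $R$ is thus described by the known operator $B_m:S_m\to L^2$,
$$B_m\psi(\theta)=\mathbf 1_\Theta(\theta)\big(\mathbb E_\theta D\psi(Z)-\psi(\theta)\big). \tag{5}$$
Let $B_m^\top:L^2\to S_m$ be its adjoint, and let $K_m$ be the restriction of $I+B_m^\top$ to $S_m$. We set
$$\hat f_m=K_m^{-1}\tilde f_m. \tag{6}$$
This is a Galerkin scheme, a classical device in inverse problems (see *e.g.* Cohen *et al.*, 2004). The point here is that the moment bound in (A) alone makes it stable.

**Proposition 1.** *There is a constant $\kappa_d\ge1$, depending only on $d$, with the following property. Under* (A)*, if $\varepsilon_m:=\kappa_d\,m\rho\,e^{s^2m^2}\le1/2$, then $\|B_m\|\le\varepsilon_m$, the estimator (6) is well defined, and*
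$$\mathbb E\|\hat f_m-f\|^2\le(1-\varepsilon_m)^{-2}\big(\|f-f_m\|^2+V_m\big).$$

### 2.2. Adaptive choice of the cutoff

Fix $\delta\in(0,1]$ and consider the finite set
$$\mathcal M=\big\{m\in\{\sqrt1,\sqrt2,\sqrt3,\dots\}:\ V_m\le1,\ \ e^{s^2m^2}\le3m^{1/4},\ \ \varepsilon_m\le\delta/50\big\}. \tag{7}$$
It contains $m=1$ as soon as $\varepsilon_1\le\delta/50$. Define
$$\hat\Gamma_m=\max_{k\in\mathcal M}\big\{\operatorname{sgn}(k-m)\|\hat f_k-\hat f_m\|^2-2V_k\big\},\qquad \hat m=\arg\min_{m\in\mathcal M}\{\hat\Gamma_m+2V_m\}. \tag{8}$$
The rule compares estimators in pairs, like those of Goldenshluger and Lepski (2011) and CGS. The sign and the factor 2 come from unbiased risk estimation (Cavalier *et al.*, 2002).

**Theorem 1.** *Assume* (A) *and $\varepsilon_1\le\delta/50$. For all $N\ge1$,*
$$\mathbb E\|\hat f_{\hat m}-f\|^2\le(1+\delta)\min_{m\in\mathcal M}\big(\|f-f_m\|^2+V_m\big)+\frac CN, \tag{9}$$
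*where $C$ depends only on $d$, $\delta$ and an upper bound for $\|f\|$.*

### 2.3. First consequences

For the drift $\phi\,\sigma(x)$ and $T\ge1$, the statistics $Z_j=T^{-1}\int_0^TdX_j/\sigma(X_j)$ satisfy (A) with $s^2=1/T$ and $\rho=0$. If $T=N^2$, then $\mathcal M$ contains every cutoff $\sqrt\tau$, $\tau\le N^2$, used by CGS. Moreover $V_{\sqrt\tau}$ is at most one twelfth of their penalty. So (9) implies their Theorem 1, with $1+\delta$ in place of 7.

For the additive drift with $\sigma^2(\cdot)\le\sigma_1^2\le T$, take independent standard Gaussian variables $\eta_j$ and
$$Z_j=\frac1T\Big[X_j(T)-X_j(0)-\int_0^Tb(X_j)dt+\Big(\sigma_1^2T-\int_0^T\sigma^2(X_j)dt\Big)^{1/2}\eta_j\Big].$$
The computation (22) below gives (A) with $s^2=\sigma_1^2/T$ and $\rho=0$. Since $V_m\le m/N$ for $sm\le1$, the factor $\log N$ in Theorem 2 of CGS disappears. In both cases $K_m=I$, and the initial values may depend on $j$.

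The case $s=0$ is also useful, because it requires no Gaussian approximation.

**Corollary 1.** *Suppose that the pairs $(\phi_j,Z_j)$ are i.i.d., that the law of $Z_j$ given $\phi_j$ is known, and that $\sup_{\theta\in\Theta}\mathbb E_\theta|\sqrt T(Z-\theta)|^{d+1}$ is bounded by a known constant. Then, for $T$ large enough and all $N$,*
$$\sup_{f\in\mathcal C(a,L)}\mathbb E\|\hat f_{\hat m}-f\|^2\le C\big(N^{-2a/(2a+d)}+T^{-a}\big).$$

Indeed, (A) holds with $s=0$ and $\rho=C/\sqrt T$. We have $\|f-f_m\|^2\le Lm^{-2a}$ and $V_m\le m^d/N$, and $\mathcal M$ contains a cutoff of order $N^{1/(2a+d)}\wedge\sqrt T$. The corollary applies to discrete observations, or to effects in the diffusion coefficient, whenever such individual estimators are available.

## 3. Nonlinear random effect in the drift

### 3.1. Assumptions

Let $P_\theta$ be the law of one path of (1) when the effect equals $\theta$. Fix an integer $r\ge2$. The upper bounds use only $r=2$.

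**(H1)** The set $\Theta\subset\mathbb R^d$ is open and convex. The state space is an open subset of $\mathbb R^{d'}$ which, for each $\theta\in\Theta$, the solution does not leave on $[0,T]$. The coefficients are continuous and locally Lipschitz in $x$, and $\sigma$ is an invertible matrix. The function $g=\sigma^{-1}b$ has jointly continuous derivatives in $\theta$ of orders $1,\dots,r$. Their operator norms are bounded by a continuous function $G(t,x)$.

Write $g_\theta(t)=g(t,X(t),\theta)$, $G(t)=G(t,X(t))$ and $dY=\sigma^{-1}dX$. Under $P_\theta$ we have $dY=g_\theta dt+dW$. The laws $P_\theta$ are equivalent, with densities given by Girsanov's formula (Liptser and Shiryaev, 2001, Chapter 7).

Let $n=\lceil\sqrt T\rceil$, and cut $[0,T]$ into $2n$ windows of length $\Delta=T/(2n)$. Given known constants $0<c_0\le c_1$, let $\Omega_T$ be the observable event on which, for every window $I$ and all $\theta,\theta'\in\Theta$,
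$$\frac1\Delta\int_I|g_\theta-g_{\theta'}|^2dt\ge c_0^2|\theta-\theta'|^2,\qquad \frac1\Delta\int_IG^2dt\le c_1^2. \tag{10}$$
Set $q_T=\sup_{\theta\in\Theta}P_\theta(\Omega_T^c)$.

**(H2)** Either $q_T=0$, or $\Theta$ is bounded and $q_T\le c_2T^{-d-r}$ for a known constant $c_2$.

We call $d,r,c_0,c_1,c_2$ and $\Theta$ the *structural constants*.

### 3.2. Construction of the individual statistics

We work with one path and omit the index $j$. Fix $\theta_0\in\Theta$ and a maximal $T^{-1/2}$-separated subset $\Theta_T$ of $\Theta$. Let $\hat\theta$ maximise over $\Theta_T$ the log-likelihood of the first half of the path,
$$\ell(\vartheta)=\int_0^{T/2}g_\vartheta\cdot dY-\frac12\int_0^{T/2}|g_\vartheta|^2dt.$$
Ties are broken by a fixed enumeration, and $\hat\theta=\theta_0$ if there is no maximiser.

Let $I_1,\dots,I_n$ be the successive windows of $[T/2,T]$. Put $\dot g(t)=\partial_\theta g(t,X(t),\hat\theta)$, $\nu=c_1^2/c_0^2$, $A_0=I_d$ and
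$$J_k=\frac1\Delta\int_{I_k}\dot g^\top\dot g\,dt,\qquad w_k=\frac1{c_0^2(n-k+\nu)},\qquad A_k=A_{k-1}(I_d-w_kJ_k). \tag{11}$$
Define $H(t)=\Delta^{-1}w_kA_{k-1}\dot g(t)^\top$ for $t\in I_k$, and $\Sigma(t)=\int_{T/2}^tHH^\top$. Let $s^2=2c_1^2/(c_0^4T)$, and let $\eta\sim\mathcal N(0,I_d)$ be drawn independently for each subject. On $\Omega_T$, set
$$Z=\hat\theta+\int_{T/2}^TH\,(dY-g_{\hat\theta}\,dt)+\big(s^2I_d-\Sigma(T)\big)^{1/2}\eta. \tag{12}$$
Outside $\Omega_T$, set $Z=\theta_0$.

Formula (12) is a one-step estimator with predictable weights. Recursions of the type (11) are used to decorrelate estimators in adaptive linear regression (Deshpande *et al.*, 2018). Our gains $w_k$ are chosen to keep the variance of order $1/T$. The last term of (12) completes the bracket to a deterministic matrix, and plays the role of the stochastic deconvolution of CGS.

**Proposition 2.** *Assume* (H1)–(H2) *and $T\ge\max(1,2c_1^2/c_0^4)$. Then (12) is well defined and* (A) *holds with $s^2=2c_1^2/(c_0^4T)$ and $\rho=C/T$, where $C$ depends only on the structural constants.*

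### 3.3. Risk bounds

Let $\hat f_{\hat m}$ be the estimator (6)–(8) computed from these statistics. It depends on neither $a$ nor $L$.

**Theorem 2.** *Assume* (H1)–(H2)*, and let $\delta\in(0,1]$.*

1. *There is $T_0$, depending only on $\delta$ and the structural constants, such that (9) holds for all $T\ge T_0$ and $N\ge1$. Moreover, the last constraint in (7) then follows from the second one.*
2. *For $a,L>0$, there are $T_1$ and $C$, depending only on $a,L,\delta$ and the structural constants, such that for all $T\ge T_1$ and $N\ge1$,*
$$\sup_{f\in\mathcal C(a,L)}\mathbb E\|\hat f_{\hat m}-f\|^2\le C\,\Psi_{N,T}.$$

The auxiliary randomness can be removed by averaging $\hat f_{\hat m}$ over the $\eta_j$. By Jensen's inequality, this does not increase the risk.

The multiplicative model of CGS satisfies (H1)–(H2) under their assumption (H4); see Section 5.1. There, the horizon needed for the direct rate drops from $N^{(2a+3)/(2a+1)}$ to $N^{2/(2a+1)}$. For $a=2$, this is $N^{2/5}$ in place of $N^{7/5}$.

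## 4. Lower bounds

Let
$$\mathcal R^\star_{N,T}=\inf_{\hat f}\sup_{f\in\mathcal C(a,L)}\mathbb E\|\hat f-f\|^2,$$
where the infimum is over all estimators based on the $N$ complete paths. Let $L_0$ be the infimum of $\|f\|_{(a)}^2$ over densities in $C_c^\infty(\Theta)$. When $\Theta=\mathbb R^d$, a dilation shows that $L_0=0$.

**Theorem 3.** *Assume* (H1)–(H2)*, and let $a>0$, $L>L_0$. There are $c,T_2>0$, depending only on $a,L$ and the structural constants, such that the following holds for $T\ge T_2$.*

1. *For all $N\ge1$, $\mathcal R^\star_{N,T}\ge cN^{-2a/(2a+d)}$.*
2. *If $NT^{-a-d/2}\le T^{(r-1)/3}$, then $\mathcal R^\star_{N,T}\ge c\,\Psi_{N,T}$.*
3. *If $T\to\infty$ and $TN^{-2/(2a+d)}\to0$, with fixed structural constants, then $N^{2a/(2a+d)}\mathcal R^\star_{N,T}\to\infty$.*

Theorem 2 and Theorem 3, the latter applied along subsequences, give the exact order of the required horizon.

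**Corollary 2.** *Let $L>L_0$ and $T=T(N)\to\infty$, and assume* (H1)–(H2) *with fixed structural constants. Then $\mathcal R^\star_{N,T}=O(N^{-2a/(2a+d)})$ if and only if $\liminf TN^{-2/(2a+d)}>0$. In that case $\hat f_{\hat m}$ attains this rate.*

If (H1)–(H2) hold for every $r$, then $\Psi_{N,T}$ is the minimax rate whenever $T\ge N^\gamma$ for a fixed $\gamma>0$ and $T$ is large.

For fixed $T$, the bound $\Psi_{N,T}$ does not tend to zero as $N\to\infty$. This is unavoidable under (H1)–(H2).

**Theorem 4.** *Let $d\ge1$, $r\ge2$ and $a,L>0$. For every large $T$, there is a model (1) with $\Theta=\mathbb R^d$, $\sigma=I_d$ and a smooth time-dependent drift, depending on $T$, such that:*

- (H1)–(H2) *hold with $c_0=1/2$, $c_1=2$ and $q_T=0$;*
- *two densities $f_+,f_-\in\mathcal C(a,L)$ with $\|f_+-f_-\|^2\ge c(T\log T)^{-a}$ give the same law to the observations.*

*In this model, $c\,\Psi_{N,T}\le\mathcal R^\star_{N,T}\le C\,\Psi_{N,T}$ for all $N\ge1$. The constants $c,C>0$ depend only on $d,r,a,L$.*

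## 5. Model properties

### 5.1. Uniformly sensitive drifts

Let $d=d'=1$. Suppose that (H1) holds with $G\equiv c_1$ and that $|\partial_\theta g|\ge c_0$. Then (10) holds on every path, so $q_T=0$. No recurrence is needed, and $\Theta=\mathbb R$ is allowed.

This covers the drift $\theta\,b(x)$ when $\sigma$ does not vanish and $c_0\le|b/\sigma|\le c_1$, which is assumption (H4) of CGS. A nonlinear example is $b=\theta+\frac12\sin(x+\theta)$, $\sigma=1$.

### 5.2. Ergodic diffusions

**Proposition 3.** *Let $d'=1$, $\sigma\equiv1$, and let $\Theta\subset\mathbb R^d$ be bounded, open and convex. Let $b=b(x,\theta)$ be locally Lipschitz in $x$. Assume that:*

- *$b$ and its $\theta$-derivatives up to order $r$ are continuous on $\mathbb R\times\overline\Theta$ and bounded by a polynomial $G(x)$;*
- *for some $\gamma,A>0$, $\operatorname{sgn}(x)b(x,\theta)\le-\gamma$ for $|x|\ge A$ and $\theta\in\overline\Theta$;*
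- *the map $\theta\mapsto b(\cdot,\theta)$ is injective on $\overline\Theta$, and for each $\theta\in\overline\Theta$ the $d$ functions $\partial_{\theta_i}b(\cdot,\theta)$ are linearly independent.*

*Then* (H1)–(H2) *hold for all $T\ge1$, with constants independent of $T$.*

Examples, valid for every $r$, are the drifts $\theta_1-\theta_2x$ and $-\theta_2\tanh(x-\theta_1)$ with $\overline\Theta\subset\mathbb R\times(0,\infty)$. Another is the saturating drift $-\theta_1x/\sqrt{\theta_2+x^2}$ with $\overline\Theta\subset(0,\infty)^2$.

## 6. Concluding remarks

Under (H1)–(H2), the horizon needed to estimate $f$ at the rate of direct observation has order $N^{2/(2a+d)}$, whether or not the drift is linear in the effect.

Some questions remain. When $N$ grows faster than every power of $T$, Theorem 4 shows that (3) is optimal over our class of models, but a particular model may allow a faster rate. Corollary 1 reaches discrete observations only through a given individual estimator, and without the logarithmic gain. Finally, $K_m$ is determined by the model but has in general no closed form. We have not studied its numerical approximation.

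## 7. Proofs

The letters $c,C$ denote positive constants which may change from line to line. They have the dependence allowed in the statement being proved.

### 7.1. Proof of Proposition 1

We use a maximal inequality for band-limited functions in the manner of Peetre (1975). Fix a real Schwartz function $\Phi$ with $\Phi^*=1$ on the unit ball. Every $F\in S_m$ equals its convolution with $m^d\Phi(m\,\cdot)$. Set
$$F^\#(\theta)^2=m^d\int F^2(z)(1+m|\theta-z|)^{-d-1}dz,\qquad\text{so that}\quad\|F^\#\|\le C\|F\|.$$
We have $|\Phi(x)|+|\nabla\Phi(x)|\le C(1+|x|)^{-d-1}$ and $1+m|\theta-z|\le(1+m|y|)(1+m|\theta+y-z|)$. The Cauchy–Schwarz inequality therefore gives, for all $\theta,y$,
$$|F(\theta+y)|+m^{-1}|\nabla F(\theta+y)|\le C(1+m|y|)^{(d+1)/2}F^\#(\theta). \tag{13}$$

Take $F=D\psi$ with $\psi\in S_m$, so that $\|F\|\le e^{s^2m^2/2}\|\psi\|$. Since $m\rho\le1$,
$$\mathbb E_\theta(1+ms|\xi|+m|R|)^{d+1}\le C(1+ms)^{d+1}\le Ce^{s^2m^2}.$$
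For $\theta\in\Theta$ we have $B_m\psi(\theta)=\mathbb E_\theta[F(\theta+s\xi+R)-F(\theta+s\xi)]$. The mean value inequality, (13) and the Cauchy–Schwarz inequality yield
$$|B_m\psi(\theta)|\le Cm\rho\,e^{s^2m^2/2}F^\#(\theta),\qquad \mathbb E_\theta|F(Z)|\le Ce^{s^2m^2/2}F^\#(\theta).$$
The first bound gives $\|B_m\|\le\varepsilon_m$ for a suitable $\kappa_d$. For later use, we integrate the second against $f$ and bound $\|F\|_\infty$ by Fourier inversion:
$$\mathbb E|D\psi(Z_1)|\le C\|f\|e^{s^2m^2}\|\psi\|,\qquad\|D\psi\|_\infty\le\sqrt{NV_m}\,\|\psi\|. \tag{14}$$

The operator $K_m$ is now invertible, with $\|K_m^{-1}\|\le(1-\varepsilon_m)^{-1}$. By (5), $\mathbb E\tilde f_m=f_m+B_m^\top f$. Put $\zeta_m=\tilde f_m-\mathbb E\tilde f_m$ and $\bar f_m=f_m+\zeta_m$. Then $\tilde f_m=K_m\bar f_m+B_m^\top(f-\bar f_m)$, whence
$$\|\hat f_m-\bar f_m\|\le\frac{\varepsilon_m}{1-\varepsilon_m}\|\bar f_m-f\|,\qquad\|\bar f_m-f\|^2=\|f-f_m\|^2+\|\zeta_m\|^2. \tag{15}$$
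Finally, $\tilde f_m$ is the mean of $N$ i.i.d. functions, each of squared norm $NV_m$. Therefore
$$\mathbb E\|\zeta_m\|^2=V_m-\|\mathbb E\tilde f_m\|^2/N,\qquad\|\mathbb E\tilde f_m\|\le2\|f\|. \tag{16}$$
The risk bound follows from (15) and (16). □

### 7.2. Proof of Theorem 1

Write $\varepsilon=\delta/50$, $\beta_m=\|f-f_m\|^2$, $z_m=\|\zeta_m\|^2$ and $\mathcal R_m=\beta_m+V_m$.

**Lemma 1.** *There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C/N$ such that, for all $m\le k$ in $\mathcal M$,*
$$z_k\le(1+\varepsilon)V_k+\Xi,\qquad 2|\langle\zeta_k,f_k-f_m\rangle|\le\varepsilon(\mathcal R_m+\mathcal R_k)+\Xi.$$

By the lemma, $\|\bar f_m-f\|^2\le(1+\varepsilon)\mathcal R_m+\Xi$. Let $\varepsilon'=\varepsilon/(1-\varepsilon)$. Using (15) and $\varepsilon\le1/50$,
$$\begin{aligned}\big|\|\hat f_k-\hat f_m\|^2-\|\bar f_k-\bar f_m\|^2\big|&\le(2\varepsilon'+\varepsilon'^2)\big(\|\bar f_k-f\|+\|\bar f_m-f\|\big)^2\\&\le5\varepsilon(\mathcal R_m+\mathcal R_k)+\Xi.\end{aligned}$$
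For $m\le k$, $\zeta_m$ is the projection of $\zeta_k$ on $S_m$, so
$$\|\bar f_k-\bar f_m\|^2=\beta_m-\beta_k+z_k-z_m+2\langle\zeta_k,f_k-f_m\rangle.$$
Define
$$\Lambda(m,k)=\operatorname{sgn}(k-m)\|\hat f_k-\hat f_m\|^2+2V_m-2V_k,\qquad U_m=\beta_m+2V_m-z_m.$$
As $\Lambda$ is antisymmetric, we obtain for all $m,k\in\mathcal M$
$$|\Lambda(m,k)-(U_m-U_k)|\le6\varepsilon(\mathcal R_m+\mathcal R_k)+2\Xi,\qquad U_k\ge(1-\varepsilon)\mathcal R_k-\Xi. \tag{17}$$

Let $o$ minimise $\mathcal R_m$ over $\mathcal M$. By (8), $\hat m$ minimises $\max_k\Lambda(m,k)$, so $\Lambda(\hat m,o)\le\max_k\Lambda(o,k)$. By (17),
$$\Lambda(\hat m,o)\ge(1-7\varepsilon)\mathcal R_{\hat m}-U_o-6\varepsilon\mathcal R_o-3\Xi,\qquad\max_k\Lambda(o,k)\le U_o-(1-13\varepsilon)\mathcal R_o+3\Xi.$$
Hence $(1-7\varepsilon)\mathcal R_{\hat m}\le2U_o-(1-19\varepsilon)\mathcal R_o+6\Xi$. By (16), $\mathbb EU_o\le\mathcal R_o+4\|f\|^2/N$. By (15),
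$$\|\hat f_{\hat m}-f\|^2\le(1-\varepsilon)^{-2}\big((1+\varepsilon)\mathcal R_{\hat m}+\Xi\big).$$
Taking expectations,
$$\mathbb E\|\hat f_{\hat m}-f\|^2\le\frac{(1+\varepsilon)(1+19\varepsilon)}{(1-\varepsilon)^2(1-7\varepsilon)}\,\mathcal R_o+\frac CN.$$
The fraction is convex in $\varepsilon$, equals 1 at $\varepsilon=0$ and is less than 2 at $\varepsilon=1/50$. It is therefore at most $1+50\varepsilon=1+\delta$. □

**Proof of Lemma 1.** Let $k\in\mathcal M$. By (4) and (7),
$$ck\le NV_k\le\min(N,3k^{d+1}).$$
For $\psi$ in the unit ball of $S_k$, (14) and (7) then give
$$\frac{\|D\psi\|_\infty}N\le Ck^{-1/2}\sqrt{V_k},\qquad\frac{\mathbb E[D\psi(Z_1)^2]}N\le\frac{Ck^{1/4}V_k}{\sqrt{NV_k}}\le Ck^{-1/4}V_k.$$
Consider the variable $(\|\zeta_k\|-\sqrt{V_k})_+$, and the variables $|\langle\zeta_k,f_k-f_m\rangle|/\|f_k-f_m\|$ for $m<k$ in $\mathcal M$ with $f_m\ne f_k$. There are at most $k^2$ of them. Each of them, denoted by $\Upsilon$, satisfies
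$$\mathbb P\big(\Upsilon>C(1+x)k^{-1/8}\sqrt{V_k}\big)\le e^{-x},\qquad x>0. \tag{18}$$
For the first variable, apply Lemma 4 (Section 7.8) to the functions $D\psi$, with $\psi$ in a countable dense subset of the unit ball, and use $\mathbb E\|\zeta_k\|\le\sqrt{V_k}$. For the others, apply it to a single function, for which the expectation is at most $Ck^{-1/8}\sqrt{V_k}$.

Integrating (18) gives $\mathbb E(\Upsilon^2-\varepsilon^2V_k/6)_+\le CV_k\exp(-ck^{1/8})$. Let $\Xi_0$ be the sum of these positive parts over all the variables $\Upsilon$ and all $k\in\mathcal M$. Then
$$\mathbb E\,\Xi_0\le\frac CN\sum_{k:\,k^2\in\mathbb N}k^{d+3}e^{-ck^{1/8}}\le\frac CN.$$
With the relevant $\Upsilon$ in each case,
$$z_k\le(1+\varepsilon/2)V_k+3\Upsilon^2/\varepsilon,\qquad 2|\langle\zeta_k,f_k-f_m\rangle|\le\varepsilon\beta_m+\Upsilon^2/\varepsilon.$$
So $\Xi=3\Xi_0/\varepsilon$ has the required properties. □

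### 7.3. Proof of Proposition 2

Fix $\theta\in\Theta$ and work under $P_\theta$.

*Step 1: the preliminary estimator.* We use a classical likelihood-ratio argument (Ibragimov and Has'minskii, 1981). We have $\ell(\vartheta)-\ell(\theta)=M_\vartheta-\frac12\langle M_\vartheta\rangle$, where $M_\vartheta=\int_0^{T/2}(g_\vartheta-g_\theta)\cdot dW$. On $\Omega_T$,
$$c_0^2T|\vartheta-\theta|^2/2\le\langle M_\vartheta\rangle\le c_1^2T|\vartheta-\theta|^2/2.$$
Choose $\theta'\in\Theta_T$ with $|\theta'-\theta|\le T^{-1/2}$. Since $\mathbb E_\theta\exp(\pm\frac12M_\vartheta-\frac18\langle M_\vartheta\rangle)\le1$,
$$\mathbb E_\theta\big[\mathbf 1_{\Omega_T}e^{(\ell(\vartheta)-\ell(\theta))/2}\big]\le e^{-c_0^2T|\vartheta-\theta|^2/16},\qquad\mathbb E_\theta\big[\mathbf 1_{\Omega_T}e^{(\ell(\theta)-\ell(\theta'))/2}\big]\le e^{3c_1^2/16}.$$
By the Markov and Cauchy–Schwarz inequalities,
$$P_\theta\big(\Omega_T,\ \ell(\vartheta)\ge\ell(\theta')\big)\le Ce^{-c_0^2T|\vartheta-\theta|^2/32}.$$
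At most $(2y+1)^d$ points of $\Theta_T$ lie within distance $yT^{-1/2}$ of $\theta$, so these probabilities are summable. Hence a maximiser exists almost surely on $\Omega_T$, and for every $j\ge1$,
$$\mathbb E_\theta\big[\mathbf 1_{\Omega_T}|\hat\theta-\theta|^j\big]\le C_jT^{-j/2}. \tag{19}$$

*Step 2: the weights.* On $\Omega_T$, apply (10) to $\hat\theta$ and a point tending to $\hat\theta$. This gives $c_0^2I_d\le J_k\le c_1^2I_d$. As $w_k\le c_1^{-2}$, we get $\|I_d-w_kJ_k\|\le1-1/(n-k+\nu)$. The product of these bounds telescopes, so $\|A_k\|\le(n-k+\nu-1)/(n+\nu-1)$. Consequently
$$w_k\|A_{k-1}\|\le\frac1{c_0^2n},\qquad\|A_n\|\le\frac\nu n,\qquad\|\Sigma(T)\|\le\frac{c_1^2}{c_0^4\,n\Delta}=s^2. \tag{20}$$
In particular, (12) is well defined. Moreover,
$$\int_{T/2}^TH\dot g\,dt=\sum_{k=1}^nw_kA_{k-1}J_k=I_d-A_n. \tag{21}$$

*Step 3: the Gaussian term.* The process $H$ is adapted. Let $\varsigma=T\wedge\inf\{t\ge T/2:\|\Sigma(t)\|>s^2\}$, which equals $T$ on $\Omega_T$. On the whole probability space, define
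$$s\xi=M+(s^2I_d-\Sigma(\varsigma))^{1/2}\eta,\qquad M=\int_{T/2}^\varsigma H\,dW.$$
The bracket of $M$ is bounded. Integrating first over $\eta$, we obtain
$$\mathbb E_\theta e^{isu\cdot\xi}=e^{-s^2|u|^2/2}\,\mathbb E_\theta\exp\big(iu\cdot M+\tfrac12u^\top\Sigma(\varsigma)u\big)=e^{-s^2|u|^2/2}. \tag{22}$$
So $\xi$ is standard Gaussian.

*Step 4: the remainder.* Let $R=Z-\theta-s\xi$ and $v=\theta-\hat\theta$. On $\Omega_T$, (12) and (21) give
$$R=-A_nv+\int_{T/2}^TH\,(g_\theta-g_{\hat\theta}-\dot g\,v)\,dt.$$
The term in parentheses has norm at most $G|v|^2/2$. By (10) and (20), $|R|\le\nu|v|/n+\nu|v|^2/2$. Since $n\ge\sqrt T$, (19) gives $\mathbb E_\theta[\mathbf 1_{\Omega_T}|R|^{d+1}]\le CT^{-d-1}$.

If $q_T>0$, then $\Theta$ is bounded, and $|R|\le\operatorname{diam}\Theta+s|\xi|$ outside $\Omega_T$. Thus
$$\mathbb E_\theta\big[\mathbf 1_{\Omega_T^c}|R|^{d+1}\big]\le C\big(q_T+s^{d+1}q_T^{1/2}\big)\le CT^{-d-1}.\qquad\square$$

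### 7.4. Proof of Theorem 2

Write $s^2=c_*/T$. For large $T$, the inequality $e^{s^2m^2}\le3m^{1/4}$ implies $m^2\le CT\log T$. It follows that
$$\varepsilon_m\le Cm^{5/4}/T\le CT^{-3/8}(\log T)^{5/8}.$$
This is at most $\delta/50$ for large $T$. Part 1 follows from Proposition 2 and Theorem 1.

For part 2, note that $\|f\|^2\le L$ and $\|f-f_m\|^2\le Lm^{-2a}$ on $\mathcal C(a,L)$. It is enough to find $m\in\mathcal M$ with $m^{-2a}+V_m\le C\Psi_{N,T}$.

If $Q\le1$, then $N^{2/(2a+d)}\le T$. Take $m^2=1\vee\lfloor N^{2/(2a+d)}/(1+c_*)\rfloor$. Then $sm\le1$ and $V_m\le m^d/N\le N^{-2a/(2a+d)}$. So $m\in\mathcal M$, and $m^{-2a}\le CN^{-2a/(2a+d)}$.

If $Q>1$, take $m^2=\lfloor\lambda/(9s^2)\rfloor$, which has order $T\lambda$. For large $T$,
$$e^{s^2m^2}\le(e+Q\wedge T)^{1/9}\le3m^{1/4}.$$
Using $N=QT^{a+d/2}$ and $\lambda\le\log(e+Q)$,
$$V_m\le m^d(e+Q)^{1/9}/N\le CT^{-a}\lambda^{d/2}Q^{-8/9}\le C(T\lambda)^{-a}.$$
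So $m\in\mathcal M$ for large $T$, and $m^{-2a}\le C(T\lambda)^{-a}$. □

### 7.5. Proof of Theorem 3

We combine Assouad's lemma with local moment matching. Moment matching is a familiar tool for mixtures; see *e.g.* Vinayak *et al.* (2019).

For each integer $k\ge1$, there is a smooth function $\chi_k$, supported in $(-\frac12,\frac12)^d$ and orthogonal to all polynomials of degree less than $k$, such that
$$|\chi_k|\le1,\qquad\|\chi_k\|\ge c,\qquad\|\partial^\alpha\chi_k\|_\infty\le C_\alpha k^{|\alpha|}\quad\text{for every multi-index }\alpha. \tag{23}$$
To construct it, fix a nonzero $\beta\in C_c^\infty(-\frac12,\frac12)$ with $0\le\beta\le1$. Place $2k$ disjoint translates of $\beta(2k\,\cdot)$ in $(-\frac12,\frac12)$. The coefficient vectors in $[-1,1]^{2k}$ for which the moments of orders $0,\dots,k-1$ of the combination vanish form a nonempty polytope. An extreme point of it has at least $k$ coordinates equal to $\pm1$. Use that combination in the first variable, and multiply by $\beta$ in each other variable.

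Fix a density $f_0\in C_c^\infty(\Theta)$ with $\|f_0\|_{(a)}^2<L$, and a cube of side $h_0\le1$ on which $f_0\ge c_f>0$. For $h\le h_0$, place in it $J\ge ch^{-d}$ disjoint open cubes of side $h$, with centres $\theta_i$. Set
$$\tau(h,k)=\max_i\Big\|\int\chi_k(y)P_{\theta_i+hy}\,dy\Big\|_1\le1,$$
where $\|\cdot\|_1$ is the total variation norm of a signed measure.

**Lemma 2.** *For $h\le h_0$ and $k\ge1$,*
$$\mathcal R^\star_{N,T}\ge c\min\big\{(h/k)^{2a},\ (Nh^d\tau(h,k))^{-1}\big\}.$$

**Lemma 3.** *If $h\le h_0$ and $\sqrt d\,h\le\varrho\le1$, then*
$$\tau(h,k)\le2\Big(\frac{\sqrt d\,h}{2\varrho}\Big)^ke^{2c_1^2T\varrho^2}+c_1\sqrt T(\sqrt d\,h)^r+2q_T.$$

For part 1, take $k=1$ and $h=h_0N^{-1/(2a+d)}$ in Lemma 2.

For part 3, take $k=1$, $\varrho=T^{-1/2}$ and $h=AN^{-1/(2a+d)}$ with $A$ fixed. Then $\sqrt Th\to0$, so $\tau(h,1)\to0$ by Lemma 3. Lemma 2 gives $\liminf N^{2a/(2a+d)}\mathcal R^\star_{N,T}\ge cA^{2a}$, and $A$ is arbitrary.

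In part 2, the case $Q\le1$ follows from part 1. For $1<Q\le T^{(r-1)/3}$, take
$$k=\lceil2\log_2(e+Q)\rceil,\qquad\varrho=\sqrt{k/T},\qquad h=\varrho\,e^{-2c_1^2}/\sqrt d.$$
Then $k\le C\lambda\le C\log T$, so both lemmas apply for large $T$. By Lemma 3,
$$Nh^d(h/k)^{2a}\tau(h,k)\le CQk^{d/2}\big(2^{-k}+k^{r/2}T^{-(r-1)/2}+T^{-d-r}\big)\le C.$$
Lemma 2 now gives $\mathcal R^\star_{N,T}\ge c(h/k)^{2a}\ge c(T\lambda)^{-a}$. Together with part 1, this proves part 2. □

**Proof of Lemma 2.** For $\omega\in\{-1,1\}^J$, let
$$f_\omega=f_0+\alpha\sum_i\omega_i\chi_k\big((\cdot-\theta_i)/h\big),$$
where $\alpha^2$ is a small constant times the minimum in the statement. By (23) and interpolation between integer orders, $\|f_\omega-f_0\|_{(a)}\le C\alpha(k/h)^a$. Hence all the $f_\omega$ belong to $\mathcal C(a,L)$.

Let $p_\theta=dP_\theta/dP_{\theta_0}$ and $p_\omega=\int p_\theta f_\omega(\theta)d\theta$. Suppose that $\omega$ and $\omega'$ differ only in coordinate $i$, and put $F=h^d\int\chi_k(y)p_{\theta_i+hy}\,dy$. Then $|p_\omega-p_{\omega'}|=2\alpha|F|$. Since $|\chi_k|\le1$, we also have $p_\omega+p_{\omega'}\ge2c_f|F|$. Therefore
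$$\int(\sqrt{p_\omega}-\sqrt{p_{\omega'}})^2dP_{\theta_0}\le\int\frac{(p_\omega-p_{\omega'})^2}{p_\omega+p_{\omega'}}dP_{\theta_0}\le\frac{2\alpha^2}{c_f}h^d\tau(h,k)\le\frac1N.$$
The squared Hellinger distance between the two $N$-samples is thus at most 1. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\omega$ then has maximal expected Hamming loss at least $cJ$.

Given an estimator of $f$, choose in each cube the sign which fits it best in $L^2$. Each wrong sign contributes at least $\alpha^2h^d\|\chi_k\|^2$ to the squared error. So $\mathcal R^\star_{N,T}\ge c\alpha^2$. □

**Proof of Lemma 3.** Work under $P_{\theta_i}$. Let $\varsigma=T\wedge\inf\{t:\int_0^tG^2>c_1^2T\}$, which equals $T$ on $\Omega_T$. For an adapted process $F$ with values in $\mathbb C^{d'}$, put
$$\mathcal E(F)=\exp\Big(\int_0^\varsigma F\cdot dW-\frac12\int_0^\varsigma F\cdot F\,dt\Big),$$
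where the dot product is bilinear.

Let $z=hy$ with $y\in(-\frac12,\frac12)^d$, so that $|z|\le\sqrt d\,h/2\le\varrho/2$. By Novikov's criterion, $\mathcal E(g_{\theta_i+z}-g_{\theta_i})$ is a probability density. It coincides with $dP_{\theta_i+z}/dP_{\theta_i}$ on $\Omega_T$. The $L^1$ distance between these two densities is therefore at most $2q_T$.

Let $F_z$ be the Taylor polynomial of degree $r-1$ of $z\mapsto g_{\theta_i+z}-g_{\theta_i}$ at zero. The Taylor remainder is at most $G|z|^r$. By Girsanov's theorem, the Kullback–Leibler divergence between $\mathcal E(g_{\theta_i+z}-g_{\theta_i})$ and $\mathcal E(F_z)$ is at most $c_1^2T|z|^{2r}/2$. By Pinsker's inequality, their $L^1$ distance is at most $c_1\sqrt T|z|^r$.

Now $\mathcal E(F_z)$ is the exponential of a polynomial in $z$ with random coefficients. It is an entire function, and we expand it as $\sum_j\mathcal H_j(z)$, where $\mathcal H_j$ is a homogeneous polynomial of degree $j$. Let $v$ be a real unit vector, and let $w\in\mathbb C$ with $|w|=\varrho$. Then $|F_{wv}|\le(e^\varrho-1)G\le2\varrho G$, and
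$$|\mathcal E(F_{wv})|=\mathcal E(\operatorname{Re}F_{wv})\exp\Big(\frac12\int_0^\varsigma|\operatorname{Im}F_{wv}|^2dt\Big).$$
So $\mathbb E|\mathcal E(F_{wv})|\le e^{2c_1^2T\varrho^2}$. Cauchy's formula in $w$ gives
$$\mathbb E|\mathcal H_j(z)|\le(|z|/\varrho)^je^{2c_1^2T\varrho^2}.$$
The terms with $j<k$ vanish on integration against $\chi_k$. Summing over $j\ge k$ and adding the two approximation errors proves the lemma. □

### 7.6. Proof of Theorem 4

We first take $d=1$ and $x_0=0$. Let $\gamma$ be the $\mathcal N(0,1/t_0)$ density, where $t_0>0$ is fixed and so small that $\|\gamma\|_{(a)}\le\sqrt L/3$. Set
$$S=T+t_0,\qquad M^2=2rS\log S,\qquad\omega=M/S,\qquad\eta=e^{-M^2/(2S)}=S^{-r},\qquad\epsilon=\frac{2\eta}{1+\eta^4}.$$
The model is a Doob transform of Brownian motion with drift $\theta$:
$$b(t,x,\theta)=\theta+\partial_x\log u(t,x,\theta),\qquad u(t,x,\theta)=1-\epsilon\,e^{-\omega^2(T-t)/2}\cos\big(\omega(x-(t+t_0)\theta)\big).$$
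For large $T$, this drift is smooth and Lipschitz in $x$. For $1\le j\le r$, we have $|\partial_\theta^j\partial_x\log u|\le C\epsilon\omega M^j\to0$, uniformly in $(t,x,\theta)$. So (H1)–(H2) hold with $G\equiv c_1=2$, $c_0=1/2$ and $q_T=0$.

When $X(t)=\theta t+W(t)$, the process $u(t,X(t),\theta)$ is a bounded positive martingale. By Girsanov's theorem, the density of $P_\theta$ with respect to Wiener measure is
$$e^{\theta x-\theta^2T/2}\,\frac{u(T,x,\theta)}{u(0,0,\theta)},\qquad x=X(T).$$
Let $\gamma_T$ be the probability density proportional to $\gamma(\theta)u(0,0,\theta)$, and set
$$f_\pm(\theta)=\gamma_T(\theta)\big(1\pm\alpha\cos M\theta\big),\qquad\alpha=c'M^{-a}.$$
As a function of $\theta$, $\gamma(\theta)e^{\theta x-\theta^2T/2}$ is proportional to the $\mathcal N(x/S,1/S)$ density. Also $u(T,x,\theta)=1-\epsilon\cos(M(\theta-x/S))$. For $\zeta\sim\mathcal N(0,1/S)$, the choice of $\epsilon$ gives
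$$\mathbb E\big[(1-\epsilon\cos M\zeta)\,e^{iM(x/S+\zeta)}\big]=e^{iMx/S}\Big(\eta-\epsilon\,\frac{1+\eta^4}2\Big)=0.$$
Taking real parts shows that $\int\gamma_T(\theta)\cos(M\theta)P_\theta\,d\theta$ is the zero measure. Hence $f_+$ and $f_-$ integrate to one and give the same law to the path.

As $T\to\infty$, $u(0,0,\cdot)-1$ tends to zero uniformly, and so does each of its derivatives. Thus $\gamma_T\to\gamma$ in every Sobolev norm. It follows that
$$\|\gamma_T\cos(M\,\cdot)\|_{(a)}\le CM^a,\qquad\|\gamma_T\cos(M\,\cdot)\|^2\to\|\gamma\|^2/2.$$
For small $c'$ and large $T$, we get $f_\pm\in\mathcal C(a,L)$ and $\|f_+-f_-\|^2\ge cM^{-2a}\ge c(T\log T)^{-a}$.

For $d>1$, add independent coordinates with drifts $\theta_2,\dots,\theta_d$, and multiply $f_\pm$ by $\gamma(\theta_2)\cdots\gamma(\theta_d)$. Choose $t_0$ so that $\|\gamma^{\otimes d}\|_{(a)}\le\sqrt L/3$. The argument is unchanged.

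In this model, $\mathcal R^\star_{N,T}\ge\|f_+-f_-\|^2/4$ for every $N$. If $Q>T^{(r-1)/3}$, then $\lambda\ge\frac13\log T$, so this bound and part 1 of Theorem 3 give $\mathcal R^\star_{N,T}\ge c\Psi_{N,T}$. Otherwise, part 2 of Theorem 3 applies. The upper bound is Theorem 2. □

### 7.7. Proof of Proposition 3

Let $\mathcal L_\theta$ be the generator and $V(x)=\cosh(\gamma x)$. Then $\mathcal L_\theta V\le-\gamma^2V/2+C$. So there is no explosion, (H1) holds, and each moment of $X(t)$ is bounded uniformly in $t$ and $\theta$.

The invariant densities $\mu_\theta(x)\propto\exp(2\int_0^xb(y,\theta)dy)$ are positive and jointly continuous. They satisfy $\mu_\theta(y)/\mu_\theta(x)\le e^{-2\gamma|y-x|}$ when $y\ge x\ge A$ or $y\le x\le-A$.

Let $F$ be continuous with polynomial growth, and put $\bar F=F-\mu_\theta(F)$. The Poisson equation $\mathcal L_\theta U=\bar F$ is solved by $U(0)=0$ and
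$$U'(x)=\frac2{\mu_\theta(x)}\int_{-\infty}^x\bar F\mu_\theta=-\frac2{\mu_\theta(x)}\int_x^\infty\bar F\mu_\theta.$$
Both $U$ and $U'$ have polynomial growth, uniformly in $\theta$. Note that $\Delta\ge\sqrt T/4$. Itô's formula and the Burkholder–Davis–Gundy inequality give $\mathbb E_\theta|\int_I\bar F(X)dt|^{2j}\le C_j\Delta^j$ for each window $I$. A union bound then gives, for any $\epsilon>0$ and $j\ge1$,
$$\sup_\theta P_\theta\Big(\max_I\Big|\frac1\Delta\int_IF(X)dt-\mu_\theta(F)\Big|>\epsilon\Big)\le C_{F,\epsilon,j}\,T^{(1-j)/2}. \tag{24}$$

Let $\mathcal K$ be the compact set of triples $\kappa=(\vartheta,\vartheta',v)$ with $\vartheta,\vartheta'\in\overline\Theta$, $|v|=1$ and $\vartheta'-\vartheta=|\vartheta'-\vartheta|v$. Set
$$F_\kappa(x)=\Big(\int_0^1\partial_\theta b\big(x,\vartheta+y(\vartheta'-\vartheta)\big)\,v\,dy\Big)^2.$$
Then $|b(x,\vartheta')-b(x,\vartheta)|^2=|\vartheta'-\vartheta|^2F_\kappa(x)$. By the third assumption, no $F_\kappa$ vanishes identically. By continuity and compactness, there is $c_0>0$ such that $\mu_\theta(F_\kappa)\ge3c_0^2$ on $\overline\Theta\times\mathcal K$. We also have $|F_\kappa-F_{\kappa'}|\le C_0G^2|\kappa-\kappa'|$ for a constant $C_0$.

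Put $c_1^2=1+\sup_\theta\mu_\theta(G^2)$, and take a finite net of $\mathcal K$ with mesh $c_0^2/(C_0c_1^2)$. Apply (24) to $G^2$ with $\epsilon=1$, and to each $F_\kappa$ of the net with $\epsilon=c_0^2$. Outside the union of these finitely many events, every window average of $G^2$ is at most $c_1^2$, and every window average of every $F_\kappa$ is at least $c_0^2$. This is (10). Taking $j=2(d+r)+1$ gives (H2). □

### 7.8. Talagrand inequality

We used the following form, due to Bousquet (2002).

**Lemma 4.** *Let $Z_1,\dots,Z_N$ be i.i.d. Let $\mathcal F$ be a countable class of real functions with $\|F\|_\infty\le M$ and $\operatorname{Var}F(Z_1)\le w$ for all $F\in\mathcal F$. Put $\Upsilon=\sup_{F\in\mathcal F}|N^{-1}\sum_j(F(Z_j)-\mathbb EF(Z_j))|$. For all $x>0$,*
$$\mathbb P\Big(\Upsilon>\mathbb E\Upsilon+\sqrt{2x(w+4M\,\mathbb E\Upsilon)/N}+\frac{2Mx}{3N}\Big)\le e^{-x}.$$
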